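\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Pa}{\mathsf P}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title[A spectral criterion for robust hands-off control]{A spectral criterion for robust maximum hands-off control: $L^0$--$L^1$ equivalence, uniqueness, and the number of switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when $L^1$ minimization finds the sparsest bounded input that steers an uncertain linear system into a closed convex target. The system is time-invariant, has one input, and depends continuously on a parameter in a compact set. Let $\Sigma$ be the union of the spectra of its state matrices. If the origin can be joined to infinity in $\Cx\setminus\Sigma$, then for every strictly feasible target the $L^0$ and $L^1$ problems have the same unique solution, and it switches finitely often. When all members of the family are controllable, this condition is also necessary for equivalence over all strictly feasible, possibly parameter-dependent, targets. Under the same condition, a feasibility margin $\delta\to0$ permits at most $(1/g+o(1))\log(1/\delta)$ switches, where $g$ is the Green function of $\Sigma$ at the origin. If $\Sigma$ has positive capacity, some family with the same spectrum attains this bound. An oscillator with uncertain damping shows that controllability and nonsingularity of every member do not even ensure that a sparsest control exists.
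\end{abstract}

\maketitle

\section{Introduction}

A sparse signal is one that vanishes on most of its domain. For a control input, sparsity means that the actuator can be turned off most of the time. Maximum hands-off control \cite{NQN} makes this the objective: it minimizes the length of the support of the input, that is, its $L^0$ cost.

Since this cost is neither convex nor continuous, one usually minimizes the $L^1$ norm instead. For a single linear system the replacement is well understood. If $(A,b)$ is controllable and $A$ is nonsingular, the two problems have the same solutions, and the number of switches is bounded in terms of the system and the horizon; see \cite[Theorem 8 and Proposition 9]{NQN}, which builds on \cite{AF}, and the survey \cite{Survey}. Without these assumptions, a feasible problem still has a sparsest control, and the two optimal values still agree \cite{IN15}.

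\medskip
\noindent\textbf{Motivation, theme, and contributions:}
Ganguly and Kashima \cite{GK} introduced the robust problem, in which one input must steer every member of a family $(A(\alpha),b(\alpha))$ into the target. Their main result \cite[Theorem 3.6]{GK} gives $L^0$--$L^1$ equivalence under two hypotheses on the multipliers of Vinter's minimax principle \cite{Vin}. The cost multiplier must be positive, and certain averages against the multiplier measure must not all vanish. Both hypotheses refer to the solution of the problem, and so have to be checked anew for each target. This leaves open the following question.
\begin{quote}
\emph{Which uncertain systems have the property that $L^1$ minimization gives exactly the sparsest controls, for every strictly feasible convex target?}
\end{quote}
The answer depends on the topology of the set $\Sigma$ of all eigenvalues of all the matrices $A(\alpha)$. The relevant condition is
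\begin{equation}\tag{H}\label{H}
0\text{ lies in the unbounded component of }\Cx\setminus\Sigma .
\end{equation}
It holds, for example, if every $A(\alpha)$ is Hurwitz, or if every $A(\alpha)$ is nonsingular and has only real or purely imaginary eigenvalues. For continuous single-input families over a compact parameter set we prove the following.
\begin{enumerate}
\item Under \eqref{H}, every strictly feasible problem has exactly one $L^0$ solution and one $L^1$ solution, and they coincide (Theorem \ref{thm:main}). No controllability is needed, and nothing is assumed about multipliers. Strict feasibility can be weakened to a qualification that admits abnormal problems.
\item If every pair $(A(\alpha),b(\alpha))$ is controllable, then \eqref{H} is also necessary. When it fails, equivalence fails for a strictly feasible target that is independent of $\alpha$ in suitable coordinates. If moreover $\Sigma$ encloses the origin, that problem has no $L^0$ solution (Theorem \ref{thm:converse}).
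\item Under \eqref{H} and with feasibility margin $\delta$, the optimal control has at most $(1/g_\Sigma(0)+o(1))\log(1/\delta)$ switches as $\delta\to0$, where $g_\Sigma$ is the Green function of $\Sigma$. For $\Sigma$ of positive capacity, the constant is the best possible one among families with spectrum $\Sigma$ (Theorem \ref{thm:sharp}).
\item Under \eqref{H} and strict feasibility, minimizing the $L^1$ cost over piecewise constant inputs of step $h$ gives a control whose $L^0$ cost is within $O(h)$ of the optimum (Theorem \ref{thm:grid}).
\end{enumerate}

\noindent\textbf{Placement of our results:}
For a single system, \eqref{H} is the classical requirement that $A$ be nonsingular. Imposing that requirement on each member of a family is not enough, as \S\ref{sec:ex} shows. The equivalence theorem of \cite{GK} is recovered in Remark \ref{rem:GK}, with uniqueness and finiteness of the number of switches added. The use of an analytic switching function comes from \cite{AF,GK}, and the passage from bang-off-bang controls to equivalence comes from \cite{NQN}. Our contribution is the spectral criterion, its converse, and the switching estimates.

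Among related works, \cite{GADNC} treats the computation of finitely parametrized robust $L^1$ controls. Ikeda and Nagahara \cite{IN25} give a sufficient condition for equivalence for systems on a Hilbert space, with the terminal error penalized rather than constrained. Switching counts for a single time-optimal system over long horizons are studied in \cite{DOM}. Polynomial approximation on the spectrum is an established tool in ensemble controllability \cite{HS,DS}, and we borrow that point of view, although our families need not be ensemble controllable.

The problem is stated in \S\ref{sec:problem}. The theory is developed in \S\ref{sec:theory} and applied to discretization in \S\ref{sec:algo}. Examples follow in \S\ref{sec:ex}.

\section{The central problem}\label{sec:problem}

\subsection*{Notation}
Vectors carry the Euclidean norm, $e_1,e_2,\dots$ is the standard basis, and controls that agree almost everywhere are identified. For a nonempty compact $K\subset\Cx$, let $\|\cdot\|_K$ be the supremum norm on $K$, and let $\widehat K$ be the union of $K$ with the bounded components of $\Cx\setminus K$. Put
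\[
g_K(z):=\sup\bigl\{\tfrac1n\log|q(z)| : n\ge1,\ q\in\Cx[z],\ \deg q\le n,\ \|q\|_K\le1\bigr\}\in[0,\infty].
\]
We use two classical facts; see \cite[Chapter 5]{Ran} and \cite[Chapter 5]{Kli}. First, $g_K(z)>0$ if and only if $z\notin\widehat K$. Second, suppose that $K$ has positive logarithmic capacity. Then $g_K$ is locally bounded, and outside $\widehat K$ it is the Green function with pole at infinity. In that case the definition gives the Bernstein--Walsh inequality
\begin{equation}\label{eq:BW}
|q(z)|\le \e^{n g_K(z)}\|q\|_K\qquad(\deg q\le n).
\end{equation}

Fix $T>0$ and consider
\begin{equation}\label{eq:sys}
\dot x(t;\alpha)=A(\alpha)x(t;\alpha)+b(\alpha)u(t),\qquad x(0;\alpha)=\bar x\in\R^d,\qquad t\in[0,T],
\end{equation}
with the following data.
\begin{enumerate}
\item[(a)] The parameter $\alpha$ ranges over a nonempty compact metric space $\Pa$, and the maps $A:\Pa\to\R^{d\times d}$ and $b:\Pa\to\R^d$ are continuous.
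\item[(b)] The control belongs to $\Uc:=\{u\in L^\infty(0,T):|u|\le1\}$.
\item[(c)] For each $\alpha$, a closed convex target $C(\alpha)\subset\R^d$ is given. We call the target \emph{fixed} if it does not depend on $\alpha$.
\end{enumerate}
These data include those of \cite{GK}, where $\Pa$ is convex, $A$ and $b$ are $C^1$, and the target is fixed and compact. Write $x_u$ for the solution of \eqref{eq:sys}, and let
\[
\Uad:=\{u\in\Uc: x_u(T;\alpha)\in C(\alpha)\text{ for all }\alpha\in\Pa\}.
\]
The robust $L^0$ problem is
\[
V_0:=\inf_{u\in\Uad}J_0(u),\qquad J_0(u):=\operatorname{meas}\{t:u(t)\ne0\}.
\]

\subsection{Relaxation}
The robust $L^1$ problem is
\[
V_1:=\inf_{u\in\Uad}J_1(u),\qquad J_1(u):=\int_0^T|u(t)|\dd t .
\]
Let $\Uc_0^*$ and $\Uc_1^*$ be the two sets of minimizers. On $\Uc$ we have $J_1\le J_0$, with equality exactly for the \emph{bang-off-bang} controls, those with values in $\{-1,0,1\}$. We say that the \emph{strong hands-off principle} holds if
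\[
\Uc_0^*=\Uc_1^*=\{u^*\}
\]
for a bang-off-bang control $u^*$ with finitely many switches. In that case $V_0=V_1$.

Let $X:=C(\Pa;\R^d)$ with the supremum norm. Then $b\in X$, and $A$ acts on $X$ by pointwise multiplication. Fix $\rho>0$ with $\|A(\alpha)\|\le\rho$ for all $\alpha$, and set $\beta:=\|b\|\e^{\rho T}$. The set $\Sigma:=\bigcup_\alpha\operatorname{spec}A(\alpha)$ is compact and invariant under conjugation. Condition \eqref{H} says that $0\notin\widehat\Sigma$, or equivalently that $g_\Sigma(0)>0$.

Let $Y\subset X$ be the closed linear span of $b,Ab,A^2b,\dots$. For $u\in L^\infty(0,T)$ define
\[
\widetilde u(z):=\int_0^T\e^{z\tau}u(T-\tau)\dd\tau,\qquad
Lu:=\widetilde u(A)b=\int_0^T\e^{A(T-t)}b\,u(t)\dd t\in Y .
\]
The function $\widetilde u$ is entire, it determines $u$, and $\widetilde u(0)=\int_0^Tu$. With the convex set
\[
D:=\{y\in Y:\e^{A(\alpha)T}\bar x+y(\alpha)\in C(\alpha)\text{ for all }\alpha\},
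\]
we have $\Uad=\{u\in\Uc:Lu\in D\}$.

An input $u$ has \emph{margin} $\delta>0$ if, for every $\alpha$, the closed ball of radius $\delta$ about $x_u(T;\alpha)$ lies in $C(\alpha)$. The problem is \emph{strictly feasible with margin $\delta$} if some $u\in\Uc$ has margin $\delta$. For a fixed target $\{\psi\le0\}$ with $\psi$ continuous, strict feasibility holds as soon as some $u\in\Uc$ satisfies $\psi(x_u(T;\alpha))<0$ for all $\alpha$. We also use a weaker qualification:
\begin{equation}\tag{Q}\label{Q}
\begin{gathered}
D\text{ contains a nonempty relatively open subset of}\\
\text{a closed affine subspace of finite codimension in }Y.
\end{gathered}
\end{equation}
Conditions of this type are standard in infinite-dimensional control \cite{LY}.

\begin{remark}\label{rem:Q}
Condition \eqref{Q} holds if some input in $L^\infty(0,T)$, \emph{of any amplitude}, has a positive margin. Thus it holds for every fixed target with nonempty interior when $L$ has dense range in $X$, that is, for uniformly ensemble reachable families. It also holds for every feasible problem when $\Sigma$ is finite, and in particular for a single system. Indeed, $\prod_{\lambda\in\Sigma}(z-\lambda)^d$ then annihilates every $A(\alpha)$, so $Y$ is finite-dimensional.
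\end{remark}

\section{Main results}

We first treat the continuous-time problems and then their piecewise constant approximation.

\subsection{Theoretical development: equivalence, its converse, and switching}\label{sec:theory}
The results come in the following order.
\begin{itemize}
\item Theorem \ref{thm:pmp} gives existence and a maximum principle, with a bound on the multiplier.
\item Corollary \ref{cor:bob} reduces the strong hands-off principle to the exclusion of a constant switching function. Lemma \ref{lem:count} excludes it quantitatively under \eqref{H}.
\item Theorems \ref{thm:main} and \ref{thm:converse} are the equivalence theorem and its converse.
\item Theorem \ref{thm:sharp} shows that the switching bound is sharp.
\end{itemize}

A \emph{multiplier} is a nonzero pair $(\eta,\ell)\in\{0,1\}\times Y^*$ such that
\begin{equation}\label{eq:mult}
\eta J_1(u)+\ell(y-Lu)\ge\eta V_1\qquad\text{for all }u\in\Uc,\ y\in D .
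\end{equation}
Its \emph{switching function} $S(t):=\ell(\e^{A(T-t)}b)$ is real analytic on $\R$, and $\ell(Lu)=\int_0^TSu$. We call the multiplier \emph{singular} if $|S|\equiv\eta$. A multiplier with $\eta=0$ is never singular, because $S\equiv0$ forces $\ell(A^kb)=0$ for all $k$, and hence $\ell=0$.

\begin{theorem}\label{thm:pmp}
Let $\Uad\ne\emptyset$. Then $\Uc_1^*\ne\emptyset$. If \eqref{Q} holds, a multiplier exists. If the problem is strictly feasible with margin $\delta$, there is a multiplier with $\eta=1$ and $\|\ell\|\le T/\delta$.
\end{theorem}

\begin{proof}
Existence is proved as in \cite[Theorem 3.1]{GK}. The set $\Uc$ is weak$^*$ compact, each map $u\mapsto x_u(T;\alpha)$ is weak$^*$ continuous, and $J_1(u)=\sup_{|w|\le1}\int uw$ is weak$^*$ lower semicontinuous.

The convex set $W:=D-L\Uc\subset Y$ contains $0$ and $D$. We distinguish two cases.

\emph{Case 1: $0$ is an interior point of $W$.} The function
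\[
\varphi(z):=\inf\{J_1(u):u\in\Uc,\ Lu+z\in D\},\qquad z\in Y,
\]
is convex, takes values in $[0,T]$ on $W$, and satisfies $\varphi(0)=V_1$. Being bounded near $0$, it has a subgradient $-\ell\in Y^*$ at $0$. For $u\in\Uc$ and $y\in D$ we get
\[
J_1(u)\ge\varphi(y-Lu)\ge V_1-\ell(y-Lu),
\]
which is \eqref{eq:mult} with $\eta=1$. If the problem has margin $\delta$, then $W$ contains the ball $\|z\|\le\delta$ of $Y$, so we are in this case. On that ball $-\ell(z)\le\varphi(z)-\varphi(0)\le T$, and therefore $\|\ell\|\le T/\delta$.

\emph{Case 2: $0$ is not an interior point of $W$, and \eqref{Q} holds.} It suffices to find $\ell\ne0$ with $\ell\ge0$ on $W$, since this is \eqref{eq:mult} with $\eta=0$. By \eqref{Q}, $W\supset y_0+B$, where $B$ is an open ball about $0$ in a closed subspace $E$ of finite codimension. The span of $W$ contains $E$ and is therefore closed. If it is not $Y$, take a nonzero $\ell$ that annihilates it. Otherwise, since $0\in W$, there are $w_1,\dots,w_k\in W$ such that the vectors $w_i-y_0$ form a basis of a complement of $E$. The convex hull of $y_0+B$ and the $w_i$ has interior points in $Y$. Hence so does $W$, and the Hahn--Banach theorem separates $0$ from the interior of $W$.
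\end{proof}

\begin{corollary}\label{cor:bob}
If $\Uad\ne\emptyset$ and some multiplier is nonsingular, then the strong hands-off principle holds, with
\begin{equation}\label{eq:bob}
u^*(t)=\begin{cases}\operatorname{sign}S(t)&\text{if }|S(t)|>\eta,\\ 0&\text{if }|S(t)|<\eta.\end{cases}
\end{equation}
The number of switches is at most the number of $t\in[0,T]$ with $|S(t)|=\eta$.
\end{corollary}

\begin{proof}
The analytic function $S^2-\eta^2$ is not identically zero, so it has finitely many zeros in $[0,T]$. Let $u^*\in\Uc_1^*$. Taking $y=Lu^*$ in \eqref{eq:mult} shows that $u^*$ maximizes $\int_0^T(Su-\eta|u|)$ over $\Uc$. Wherever $|S(t)|\ne\eta$, the integrand has the unique maximizer \eqref{eq:bob}. Thus $u^*$ is unique, is bang-off-bang, and switches only at zeros of $S^2-\eta^2$. Every other $u\in\Uad$ satisfies
\[
J_0(u)\ge J_1(u)>J_1(u^*)=J_0(u^*).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:GK}
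The hypotheses of \cite[Theorem 3.6]{GK} provide a nonsingular multiplier. Let $\eta_0>0$, $\Lambda$ and $p$ be the cost multiplier, measure and costate of that paper, and put
\[
\ell(y):=\eta_0^{-1}\int_\Pa\langle p(T;\alpha),y(\alpha)\rangle\,\Lambda(\mathrm d\alpha).
\]
Adding the transversality and maximization conditions of \cite[Theorem 3.2]{GK} gives \eqref{eq:mult} with $\eta=1$. The averaging hypothesis of \cite[Corollary 3.4]{GK} implies that either $\ell=0$ or $\ell(A^kb)\ne0$ for some $1\le k\le d-1$. So $S$ is zero or nonconstant, and Corollary \ref{cor:bob} applies.
\end{remark}

For a single system, the Cayley--Hamilton theorem gives a differential equation for $S$, which limits the number of times $S$ can equal $\pm1$. For a family there is in general no such equation. We replace the characteristic polynomial by polynomials that equal $1$ at the origin and are small on $\Sigma$. For $M>0$ define
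\[
Z(M):=\sup_{\ell\in Y^*,\ \|\ell\|\le M}\#\bigl\{\tau\in[0,T]:|\ell(\e^{A\tau}b)|=1\bigr\}.
\]
This nondecreasing function depends only on $A$, $b$ and $T$.

\begin{lemma}\label{lem:count}
Under \eqref{H}, $Z(M)$ is finite for every $M$, and, with $1/\infty:=0$,
\[
\limsup_{M\to\infty}\frac{Z(M)}{\log M}\le\frac1{g_\Sigma(0)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial that nearly annihilates $b$.}
Fix $0<\gamma<g_\Sigma(0)$. There are $m_0\ge1$ and a polynomial $q_0$ of degree at most $m_0$ with $\|q_0\|_\Sigma\le1$ and $|q_0(0)|>\e^{\gamma m_0}$. The polynomial
\[
q(z):=\frac{q_0(z)\,\overline{q_0(\bar z)}}{|q_0(0)|^2}=\sum_ka_kz^k
\]
is real, has degree at most $m:=2m_0$, and satisfies $q(0)=1$ and $\|q\|_\Sigma<\e^{-\gamma m}$. In the Banach algebra $C(\Pa;\Cx^{d\times d})$ the spectrum of $q(A)$ is $q(\Sigma)$. By the spectral radius formula there is $c\ge1$ with $\|q(A)^jb\|\le c\,\e^{-\gamma mj}$ for all $j\geq0$.

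Let $M\ge1$, and put
\[
j:=\Bigl\lceil\frac{\log(2cM)}{\gamma m}\Bigr\rceil,\qquad n:=mj,\qquad p:=q^j=\sum_{k\le n}p_kz^k,\qquad\Theta:=\sum_k|a_k|\rho^k\ge1 .
\]
Then
\begin{equation}\label{eq:p}
p(0)=1,\qquad M\|p(A)b\|\le\tfrac12,\qquad\sum_k|p_k|\rho^k\le\Theta^j .
\end{equation}
Let $r$ be the least integer with $r\ge\max\{1,\rho T\}$ and
\begin{equation}\label{eq:r}
M\beta\,\Theta^j\,\frac{(\rho T)^r}{r!}<\frac12 .
\end{equation}
As $M\to\infty$ we have $n=\gamma^{-1}\log M+O(1)$. The factor $M\beta\Theta^j$ grows at most like a power of $M$, so Stirling's formula gives $r=o(\log M)$.

\emph{Step 2: counting zeros.}
Let $\|\ell\|\le M$ and $\sigma\in\{-1,1\}$, and set $f_\sigma(\tau):=\ell(\e^{A\tau}b)-\sigma$. For $N\ge1$ we have $|f_\sigma^{(N)}|\le M\beta\rho^N$ on $[0,T]$. Suppose that $f_\sigma$ has at least $N$ distinct zeros in $[0,T]$. By Rolle's theorem $f_\sigma^{(k)}$ has at least $N-k$, and the remainder formula for Lagrange interpolation gives
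\begin{equation}\label{eq:rolle}
\max_{[0,T]}|f_\sigma^{(k)}|\le M\beta\rho^k\frac{(\rho T)^{N-k}}{(N-k)!}\qquad(0\le k<N).
\end{equation}
The sequence $(\rho T)^i/i!$ decreases for $i\ge r$. If we could take $N=n+r$, then \eqref{eq:p}--\eqref{eq:rolle} would give
\[
\frac12\le|\ell(p(A)b)-\sigma|=\Bigl|\sum_{k\le n}p_kf_\sigma^{(k)}(0)\Bigr|\le M\beta\,\Theta^j\frac{(\rho T)^r}{r!}<\frac12 .
\]
Hence each $f_\sigma$ has fewer than $n+r$ zeros in $[0,T]$.

If $f_\sigma$ has at least $r$ zeros, then \eqref{eq:rolle} with $N=r$ and $k=0$ gives $|f_\sigma|<1/2$, so $f_{-\sigma}$ has none. The two functions therefore have at most $n+2r$ zeros in total. Thus $Z(M)\le n+2r=(\gamma^{-1}+o(1))\log M$, and we let $\gamma\uparrow g_\Sigma(0)$.
\end{proof}

We can now state the equivalence theorem.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with the data \textup{(a)--(c)}, and assume \eqref{H}.
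\begin{enumerate}
\item[(i)] If $\Uad\ne\emptyset$ and \eqref{Q} holds, then $\Uc_0^*=\Uc_1^*=\{u^*\}$, where $u^*$ is bang-off-bang with finitely many switches. In particular, this is so for every strictly feasible problem.
\item[(ii)] If the problem is strictly feasible with margin $\delta$, then $u^*$ has at most $Z(T/\delta)$ switches, and
\[
Z(T/\delta)\le\Bigl(\frac1{g_\Sigma(0)}+o(1)\Bigr)\log\frac1\delta\qquad(\delta\to0).
\]
For given $\delta$, this bound does not depend on the initial state or the target.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:pmp} gives a multiplier. If $\eta=0$, it is automatically nonsingular. If $\eta=1$, it is nonsingular because $Z$ is finite. Corollary \ref{cor:bob} yields (i). For (ii), take the multiplier with $\eta=1$ and $\|\ell\|\le T/\delta$, and apply Corollary \ref{cor:bob} and Lemma \ref{lem:count}.
\end{proof}

For the converse we need to know what remains true without \eqref{H}. Divide $[0,T]$ into cells of equal length $h$. If $u,w\in\Uc$ have the same integral over every cell and differ on at most $k$ cells, then
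\begin{equation}\label{eq:cell}
\|Lu-Lw\|\le\tfrac12k\rho\beta h^2\le\tfrac12\rho\beta Th,\qquad k\le T/h .
\end{equation}
To see this, subtract from the $\rho\beta$-Lipschitz kernel $t\mapsto\e^{A(T-t)}b$ its value at the midpoint of each cell. The next statement is a robust counterpart of \cite[Theorem 3]{IN15}, proved by the usual chattering argument.

\begin{proposition}\label{prop:value}
For every strictly feasible problem, $V_0=V_1$, and $\Uc_0^*$ is the possibly empty set of bang-off-bang elements of $\Uc_1^*$.
\end{proposition}

\begin{proof}
Let $u^*\in\Uc_1^*$, let $u'\in\Uc$ have margin $\delta$, and let $0<\theta<1$. By convexity $u:=(1-\theta)u^*+\theta u'$ has margin $\theta\delta$, and $J_1(u)\le V_1+\theta T$. On each cell $I$, let $w$ equal $\operatorname{sign}\int_Iu$ on a subinterval of length $|\int_Iu|$, and $0$ elsewhere. By \eqref{eq:cell}, $w$ is feasible for small $h$, and $J_0(w)\le J_1(u)$. Letting $\theta\to0$ gives $V_0\le V_1$. Both claims now follow from $V_1\le J_1\le J_0$ on $\Uad$.
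\end{proof}

Call the family \emph{controllable} if $\Gamma(\alpha):=[\,b,Ab,\dots,A^{d-1}b\,](\alpha)$ is invertible for every $\alpha$. For such a family there is $\kappa>0$ such that every entire function $H$ satisfies
\begin{equation}\label{eq:kappa}
|H(\lambda)|\le\kappa\,\|H(A(\alpha))b(\alpha)\|\qquad(\alpha\in\Pa,\ \lambda\in\operatorname{spec}A(\alpha)).
\end{equation}
Indeed, $|H(\lambda)|\le\|H(A(\alpha))\|$, the columns of $H(A)\Gamma$ are the vectors $A^iH(A)b$, and $\Gamma^{-1}$ is bounded on $\Pa$.

\begin{theorem}\label{thm:converse}
Let the family be controllable, and let $T>0$. Then $\Uc_0^*=\Uc_1^*$ for all strictly feasible choices of $\bar x$ and $C(\cdot)$ if and only if \eqref{H} holds.

More precisely, suppose that $0\in\widehat\Sigma$. There are a compact convex $C_0\subset\R^d$ and a continuous family of invertible matrices $R(\alpha)$ such that the problem with $\bar x=0$ and $C(\alpha)=R(\alpha)C_0$ is strictly feasible and has an $L^1$ solution that is not an $L^0$ solution. If $0$ is an interior point of $\widehat\Sigma$, this $L^1$ solution is unique and $\Uc_0^*=\emptyset$.
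\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}, so let $0\in\widehat\Sigma$.

\emph{Step 1: the target.}
Put $\tau_0:=\min\{T,1/\rho\}$ and $F(z):=\int_0^{\tau_0}\e^{z\tau}\dd\tau$. For $|z|\le\rho$ we have $\operatorname{Re}F(z)\ge c_0:=\tau_0\e^{-1}\cos1>0$. Hence $R(\alpha):=F(A(\alpha))\Gamma(\alpha)$ is invertible, and $Re_1=F(A)b$. Choose $\eps>0$ with $\kappa\eps\max_\alpha\|R(\alpha)\|\le c_0/2$, and let
\[
C_0:=\bigl\{(\tfrac12+s)e_1+\xi:\ 0\le s\le1,\ \|\xi\|\le\eps s\bigr\}.
\]
Let $u^\circ$ equal $1/2$ on $[T-\tau_0,T]$ and $0$ elsewhere. Then $Lu^\circ=\frac12Re_1$, so $u^\circ$ is feasible. The control $2u^\circ$ has a positive margin, because $C_0$ contains the ball of radius $\eps/2$ about $e_1$ and $R^{-1}$ is bounded.

\emph{Step 2: $u^\circ$ is $L^1$ optimal.}
Let $u\in\Uad$ and $v:=u-u^\circ$. For each $\alpha$ there are $s\ge0$ and $\xi$ with $\|\xi\|\le\eps s$ such that
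\[
(\widetilde v-sF)(A(\alpha))\,b(\alpha)=R(\alpha)\xi .
\]
By \eqref{eq:kappa}, $|\widetilde v(\lambda)-sF(\lambda)|\le c_0s/2$ at every eigenvalue $\lambda$ of $A(\alpha)$. Therefore
\[
\operatorname{Re}\widetilde v(\lambda)\ge c_0s/2,\qquad|\widetilde v(\lambda)|\le(\|F\|_\Sigma+c_0/2)\,s .
\]
So there is $c_1>0$ with $c_1|\widetilde v|-\operatorname{Re}\widetilde v\le0$ on $\Sigma$. The left side is subharmonic, and each bounded component of $\Cx\setminus\Sigma$ has its boundary in $\Sigma$. By the maximum principle,
\begin{equation}\label{eq:sector}
\operatorname{Re}\widetilde v\ge c_1|\widetilde v|\qquad\text{on }\widehat\Sigma .
\end{equation}
In particular $\widetilde v(0)\ge0$, and
\begin{equation}\label{eq:opt}
J_1(u)\ge\int_0^Tu=J_1(u^\circ)+\widetilde v(0)\ge J_1(u^\circ).
\end{equation}
Thus $u^\circ\in\Uc_1^*$. It is not bang-off-bang, so $u^\circ\notin\Uc_0^*$ by Proposition \ref{prop:value}.

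\emph{Step 3: nonexistence.}
Let $0$ be interior to $\widehat\Sigma$, and let $u\in\Uc_1^*$. By \eqref{eq:opt}, $\widetilde v(0)=0$. By \eqref{eq:sector}, $\operatorname{Re}\widetilde v\ge0$ near $0$. The open mapping theorem forces $\widetilde v\equiv0$, so $u=u^\circ$. Proposition \ref{prop:value} gives $\Uc_0^*=\emptyset$.
\end{proof}

\begin{remark}
The matrices $R(\alpha)$ are as smooth in $\alpha$ as $A$ and $b$. In the coordinates $R(\alpha)^{-1}x$, the initial state is $0$ and the target is the fixed compact set $C_0=\{\psi\le0\}$, where $\psi:=\operatorname{dist}(\cdot,C_0)^2$ is convex and $C^1$. So when $\Pa$, $A$ and $b$ are as in \cite{GK}, the counterexample lies in the class of problems studied there.
\end{remark}

We turn to the sharpness of the switching bound. The main step is a version of \eqref{eq:BW} for inputs with few sign changes. Its proof begins by bounding all moments in terms of the first few, a property called Taylor domination in \cite{BY}.

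\begin{lemma}\label{lem:BW}
Assume \eqref{H}, let $\Sigma$ have positive capacity, and let $\gamma>g_\Sigma(0)$. There is $N_0$ with the following property. If $N\ge N_0$, $v$ is a real step function on $[0,T]$ with fewer than $N$ sign changes, and $s\in\R$, then $H:=\widetilde v-s$ satisfies
\[
|H(0)|\le2\,\e^{\gamma N}\|H\|_\Sigma .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the measure $v(T-\tau)\dd\tau$ on $[0,T]$ minus a point mass $s$ at $0$, and let $\mu_k:=\int\tau^k\dd\nu$. Then $H(z)=\sum_k\mu_kz^k/k!$. Put $\mu:=\max_{j\le N}|\mu_j|T^{-j}$.

\emph{Step 1: domination of the moments.}
Let $t_1,\dots,t_N$ list the points at which $v(T-\cdot)$ changes sign, completed by one or more copies of $0$. Put $\pi_j(\tau):=\prod_{i\le j}(\tau-t_i)$. Expanding the product gives $|\int\pi_j\dd\nu|\le(2T)^j\mu$ for $j\le N$. The measure $\pi_N\nu$ has constant sign, so
\[
\int|\pi_N|\dd|\nu|=\Bigl|\int\pi_N\dd\nu\Bigr|\le(2T)^N\mu .
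\]
For $k>N$, Newton's interpolation formula reads
\[
\tau^k=\sum_{j<N}a_j\pi_j(\tau)+a_N(\tau)\pi_N(\tau).
\]
Here each $a_j$, $j\le N$, is a divided difference of $\tau^k$ of order $j$ with nodes in $[0,T]$, so $|a_j|\le\binom kjT^{k-j}$. Integrating against $\nu$ yields
\begin{equation}\label{eq:dom}
|\mu_k|\le T^k\mu\sum_{j\le N}\binom kj2^j\le(3T)^k\mu\qquad(k>N).
\end{equation}

\emph{Step 2: truncation.}
Let $\theta:=\gamma/g_\Sigma(0)>1$ and $n:=\lfloor\theta N\rfloor\ge N$. Let $H_n$ be the Taylor polynomial of $H$ of degree $n$, and put $\bar g:=\sup_{|z|=1/T}g_\Sigma(z)<\infty$. Cauchy's estimates on $|z|=1/T$ and \eqref{eq:BW} give $\mu\le N!\,\e^{n\bar g}\|H_n\|_\Sigma$. With \eqref{eq:dom} we obtain
\[
\|H-H_n\|_\Sigma\le\mu\sum_{k>n}\frac{(3\rho T)^k}{k!}
\le\e^{3\rho T+n\bar g}(3\rho T)^{n+1}\frac{N!}{(n+1)!}\,\|H_n\|_\Sigma .
\]
Now $N!/(n+1)!\le N^{-(\theta-1)N}$, while the factors in front of it grow at most exponentially in $N$. So $\|H-H_n\|_\Sigma\le\frac12\|H_n\|_\Sigma$ for $N\ge N_0$, with $N_0$ independent of $v$ and $s$. Hence $\|H_n\|_\Sigma\le2\|H\|_\Sigma$, and \eqref{eq:BW} gives
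\[
|H(0)|=|H_n(0)|\le\e^{ng_\Sigma(0)}\|H_n\|_\Sigma\le2\,\e^{\gamma N}\|H\|_\Sigma .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume \eqref{H}, let $\Sigma$ have positive capacity, and let $T>0$. There are a family $(A',b')$ of dimension $4d$ over the same set $\Pa$, with the same spectrum $\Sigma$, and an initial state with the following property. For each small $\delta>0$ there is a fixed compact convex target for which the problem is strictly feasible with margin $\delta$ and the unique optimal control has
\[
\Bigl(\frac1{g_\Sigma(0)}+o(1)\Bigr)\log\frac1\delta
\]
switches as $\delta\to0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}, so we need only the construction and the lower bound.

\emph{Step 1: the problem.}
Let $G(\alpha)$ be the companion matrix of the square of the characteristic polynomial of $A(\alpha)$, arranged so that $Ge_i=e_{i+1}$ for $i<2d$. (Squaring ensures that the size is at least $2$.) It has the same eigenvalues as $A(\alpha)$ and is thus invertible. Since $(G,e_1)$ is controllable and $e_2=Ge_1$, the family $(G,e_2)$ is controllable. Let $\kappa$ be its constant in \eqref{eq:kappa}. Fix $\alpha_0\in\Pa$ and put
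\[
A'(\alpha):=\operatorname{diag}\bigl(G(\alpha),G(\alpha_0)\bigr),\qquad b':=(e_2,e_2),\qquad\bar x:=-\tfrac12(e_1,e_1).
\]
For every $\alpha$, the state $\bar x$ is an equilibrium under the input $1/2$. With $v:=u-1/2$ we therefore have
\[
x_u(T;\alpha)=\bar x+\bigl(\widetilde v(G(\alpha))e_2,\ \widetilde v(G(\alpha_0))e_2\bigr).
\]
Set $r:=\lceil\log(1/\delta)\rceil$, $m:=T/(2r^2)$ and $\eps:=16\delta/m$, so that $\log(1/\eps)\sim\log(1/\delta)$. Writing $\zeta_2:=\langle\zeta,e_2\rangle$, take the compact convex target
\[
C:=\bar x+\bigl\{(\xi,\zeta)\in\R^{2d}\times\R^{2d}:\ \|\xi-\zeta_2e_2\|\le\eps\zeta_2,\ \|\zeta\|\le1\bigr\}.
\]

\emph{Step 2: the margin.}
With the Legendre polynomials $P_j$, let
\[
K_r(\tau):=\frac1T\sum_{j<r}(2j+1)P_j(1-2\tau/T).
\]
Then $|K_r|\le r^2/T$ on $[0,T]$, and $\int_0^TK_rq=q(0)$ for all polynomials $q$ of degree less than $r$. Take $v(T-\tau):=mK_r(\tau)$, so that $u=1/2+v\in\Uc$. With $\rho':=\max_\alpha\|G(\alpha)\|$, the exponential series gives
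\[
\|\widetilde v(G(\alpha))-mI\|\le\frac T2\,\e^{\rho'T}\frac{(\rho'T)^r}{r!}\le\delta
\]
for small $\delta$. If $\bar x+(\xi,\zeta)$ is within $\delta$ of $x_u(T;\alpha)$, then $\xi$ and $\zeta$ are both within $2\delta$ of $me_2$. For small $\delta$ this implies $\|\zeta\|\le1$ and
\[
\|\xi-\zeta_2e_2\|\le4\delta=\eps m/4\le\eps\zeta_2 .
\]
So $u$ has margin $\delta$.

\emph{Step 3: the switches.}
By Theorem \ref{thm:main} the optimal control $u^*$ is bang-off-bang, with $k$ switches, say. Then $v:=u^*-1/2$ is a nonzero step function with at most $k$ sign changes. Since the constant $1/2$ is feasible, $\widetilde v(0)\le J_1(u^*)-T/2\le0$.

Let $s:=\langle\widetilde v(G(\alpha_0))e_2,e_2\rangle$ and $H:=\widetilde v-s$. Feasibility of $u^*$ gives $s\ge0$ and $\|H(G(\alpha))e_2\|\le\eps s$ for all $\alpha$. Hence $\|H\|_\Sigma\le\kappa\eps s$ by \eqref{eq:kappa}. If $s=0$, then $\widetilde v$ vanishes on the infinite compact set $\Sigma$, which contradicts $v\ne0$. So $s>0$ and $|H(0)|\ge s$.

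For $\gamma>g_\Sigma(0)$, Lemma \ref{lem:BW} with $N=\max\{k+1,N_0\}$ gives $1\le2\kappa\eps\,\e^{\gamma N}$. For small $\delta$ this forces
\[
k+1\ge\gamma^{-1}\log\frac1{2\kappa\eps}.
\]
Letting $\delta\to0$ and then $\gamma\downarrow g_\Sigma(0)$ completes the proof.
\end{proof}

\begin{remark}
If $\Pa$ is connected, as in \cite{GK}, the capacity assumption excludes only finite $\Sigma$. Indeed, each nonempty relatively open and closed subset of $\Sigma$ then contains a constant positive number of eigenvalues of $A(\alpha)$, counted with multiplicity. So $\Sigma$ has at most $d$ components, and a nondegenerate continuum has positive capacity. Theorem \ref{thm:sharp} concerns the worst family with a given spectrum; we do not claim that every family attains the bound.
\end{remark}

\subsection{Algorithmic developments}\label{sec:algo}
The methods of \cite{GK,GADNC} minimize $J_1$ over piecewise constant inputs. The minimizers of this restricted problem need not be bang-off-bang, so equivalence in continuous time does not by itself bound their support. Lemma \ref{lem:count} does give such a bound. Let $T/h$ be an integer, let $\Uc_h\subset\Uc$ consist of the controls that are constant on each cell of length $h$, and consider the convex semi-infinite program
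\begin{equation}\label{eq:sip}
V^h:=\inf\{J_1(u):u\in\Uc_h\cap\Uad\}.
\end{equation}

\begin{theorem}\label{thm:grid}
Assume \eqref{H} and strict feasibility with margin $\delta$. Let $N:=Z(2T/\delta)$, and let $\rho\beta Th\le\delta$. Then \eqref{eq:sip} has a solution. Every solution $u_h$ takes values in $\{-1,0,1\}$ on all but at most $N$ cells, and
\[
V_0\le J_0(u_h)\le V_0+2Nh .
\]
\end{theorem}

\begin{proof}
Averaging a control of margin $\delta$ over each cell gives, by \eqref{eq:cell}, an element of $\Uc_h$ with margin $\delta/2$. So \eqref{eq:sip} is feasible, and it has a solution by compactness. Case 1 of the proof of Theorem \ref{thm:pmp} applies with the convex set $\Uc_h$ in place of $\Uc$. It gives $\ell\in Y^*$ with $\|\ell\|\le2T/\delta$ and
\begin{equation}\label{eq:multh}
J_1(u)+\ell(y-Lu)\ge V^h\qquad(u\in\Uc_h,\ y\in D).
\end{equation}

Let $S_I$ be the mean of $S(t)=\ell(\e^{A(T-t)}b)$ over a cell $I$. Taking $y=Lu_h$ shows that the value of $u_h$ on $I$ maximizes $S_Iw-|w|$ over $w\in[-1,1]$. This value lies in $\{-1,0,1\}$ unless $|S_I|=1$, in which case $|S|=1$ at an interior point of $I$. There are at most $N$ such cells, and hence $J_0(u_h)\le V^h+Nh$.

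By Theorem \ref{thm:main}, $u^*$ has at most $N$ switches. Its cell average $\bar u$ thus differs from it on at most $N$ cells, and $J_1(\bar u)\le V_1$. Using \eqref{eq:multh} with $u=\bar u$ and $y=Lu^*$, and then \eqref{eq:cell}, we get
\[
V^h\le V_1+\frac{2T}\delta\cdot\frac12N\rho\beta h^2\le V_1+Nh .
\]
Since $V_1=V_0$ and $u_h\in\Uad$, both inequalities follow.
\end{proof}

\section{Discussion and examples}\label{sec:ex}

The spring-mass-damper system of \cite[\S4]{GK} has $\operatorname{tr}A(\alpha)\in[0.5,0.7]$ and $\det A(\alpha)\in[1.9,2.1]$. Its spectrum lies in the open right half-plane, so \eqref{H} holds. The averaging hypothesis is checked in \cite{GK} for one particular target. Theorem \ref{thm:main} covers every horizon, initial state and closed convex target for which the problem is strictly feasible.

A wider range of damping changes the picture. Consider
\begin{equation}\label{eq:osc}
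\dot x=\begin{pmatrix}0&1\\-1&-\alpha\end{pmatrix}x+\begin{pmatrix}0\\1\end{pmatrix}u,
\end{equation}
with $\alpha$ in a compact interval $\Pa$. Every member is controllable and has determinant $1$, so each satisfies the nominal criterion of \cite{NQN}. The eigenvalues are $\e^{\pm\mathrm i\theta}$ for $\alpha=-2\cos\theta$, and they are real and nonzero for $|\alpha|>2$. If $\Pa\supset[-2,2]$, then $\Sigma$ contains the unit circle. Otherwise $\Pa$ misses some $-2\cos\theta$ with $0<\theta<\pi$, and the ray from $0$ through $\e^{\mathrm i\theta}$ avoids $\Sigma$. By Theorem \ref{thm:converse}, equivalence holds for all strictly feasible problems exactly when $[-2,2]\not\subset\Pa$. The failure can be seen in the original coordinates, with a disc as the target.

\begin{proposition}\label{prop:osc}
Consider \eqref{eq:osc} with $\Pa=[-2,2]$, $\bar x=(1/2,0)$, any $T>0$, and the fixed target
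\[
C=\{\xi\in\R^2:(\xi_1-\tfrac12)^2+(\xi_2-1)^2\le1\}.
\]
The problem is strictly feasible, and $V_0=V_1=T/2$. Its only $L^1$ solution is $u\equiv1/2$, and it has no $L^0$ solution.
\end{proposition}

\begin{proof}
For every $\alpha$, the point $\bar x\in C$ is an equilibrium under the input $1/2$. So $x_u(T;\alpha)=\bar x+\widetilde v(A(\alpha))e_2$, where $v:=u-1/2$. If $v=1/2$ on $[T-h,T]$ and $v=0$ elsewhere, then $x_u(T;\alpha)=(1/2,h/2)+O(h^2)$ uniformly in $\alpha$. The squared distance from this point to the centre of $C$ is $1-h+O(h^2)$, which proves strict feasibility.

Now let $u$ be any feasible control, and write $\widetilde v(z)=\sum_ka_kz^k$. For $\alpha=-2\cos\theta$, the Cayley--Hamilton recurrence gives $\langle A(\alpha)^ke_2,e_2\rangle\sin\theta=\sin(k+1)\theta$. The terminal velocity $w(\theta):=\langle x_u(T;-2\cos\theta),e_2\rangle$ therefore satisfies
\[
w(\theta)\sin\theta=\sum_{k\ge0}a_k\sin(k+1)\theta,\qquad
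\int_0^Tu-\frac T2=a_0=\frac2\pi\int_0^\pi w(\theta)\sin^2\theta\dd\theta .
\]
Feasibility gives $w\ge0$, so $J_1(u)\ge T/2$. Equality forces $w\equiv0$, hence $a_k=0$ for all $k$, and hence $u\equiv1/2$. Proposition \ref{prop:value} gives the remaining claims.
\end{proof}

Here the $L^1$ problem returns a control that is never off, although there are feasible controls that are off for nearly half of the horizon. The nonexistence of a sparsest control has no analogue for a single system \cite{IN15}. The example does not contradict \cite{GK}, whose averaging hypothesis it violates.

Two further examples show the role of the remaining assumptions.

\emph{Condition \eqref{Q} cannot be omitted from Theorem \ref{thm:main}.} Take $\dot x=\alpha(u-x)$ with $\alpha\in[1,2]$, $\bar x=1/2$ and $C=\{1/2\}$. Then \eqref{H} holds. With $v=u-1/2$, feasibility means that $\widetilde v=0$ on $[-2,-1]$. So $u\equiv1/2$ is the only feasible control. It is not bang-off-bang, and $V_0=T>T/2=V_1$.

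\emph{Controllability cannot be omitted from Theorem \ref{thm:converse}.} In \eqref{eq:osc} take $\Pa=[-2,2]$ and replace $b$ by $\alpha e_2$. Then \eqref{H} fails. In any strictly feasible problem, however, the constraints with $|\alpha|$ small are satisfied by all $u\in\Uc$, because $(Lu)(\alpha)=O(|\alpha|)$ uniformly in $u$. Deleting a small open interval about $0$ from $\Pa$ thus leaves $\Uad$ unchanged and restores \eqref{H}. So the strong hands-off principle holds for every strictly feasible problem.

\section{Conclusion}
For controllable single-input families, the robust $L^0$ and $L^1$ problems agree for all strictly feasible convex targets exactly when the spectrum neither contains nor encloses the origin. Without controllability this condition is still sufficient. Under strict feasibility it also yields uniqueness, a logarithmic bound on the number of switches, and a sparsity guarantee for piecewise constant approximations. We have not treated constraints on the state along the trajectory, nor found an exact criterion for families that lose controllability at some parameters.

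\begin{thebibliography}{GAD+26}

\bibitem[AF66]{AF} M. Athans and P. L. Falb, \emph{Optimal Control}, McGraw-Hill, 1966.

\bibitem[BJA+26]{Survey} L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal, \emph{Sparsity in control problems: Recent trends and open challenges}, arXiv:2610.09787, 2026.

\bibitem[BY13]{BY} D. Batenkov and Y. Yomdin, \emph{Taylor domination, Tur\'an lemma, and Poincar\'e--Perron sequences}, arXiv:1301.6033, 2013.

\bibitem[DOM26]{DOM} O. Dalin, A. Ovseevich, and M. Margaliot, \emph{On the asymptotic switching density in time-optimal control of linear systems}, arXiv:2609.07431, 2026.

\bibitem[DS18]{DS} G. Dirr and M. Sch\"onlein, \emph{Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems}, arXiv:1810.09117, 2018.

\bibitem[GAD+26]{GADNC} S. Ganguly, A. Aravind, S. Das, M. Nagahara, and D. Chatterjee, \emph{Sparse robust optimal control in continuous-time: a computationally viable approach}, arXiv:2607.11827, 2026.

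\bibitem[GK26]{GK} S. Ganguly and K. Kashima, \emph{Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence}, arXiv:2601.07256, 2026.

\bibitem[HS14]{HS} U. Helmke and M. Sch\"onlein, \emph{Uniform ensemble controllability for one-parameter families of time-invariant linear systems}, Systems Control Lett. \textbf{71} (2014), 69--77.

\bibitem[IN15]{IN15} T. Ikeda and M. Nagahara, \emph{Maximum hands-off control without normality assumption}, arXiv:1511.05757, 2015.

\bibitem[IN25]{IN25} T. Ikeda and M. Nagahara, \emph{Sparse optimal control for infinite-dimensional linear systems with applications to graphon control}, arXiv:2507.18030, 2025.

\bibitem[Kli91]{Kli} M. Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.

\bibitem[LY95]{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, 1995.

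\bibitem[NQN16]{NQN} M. Nagahara, D. E. Quevedo, and D. Ne\v si\'c, \emph{Maximum hands-off control: a paradigm of control effort minimization}, IEEE Trans. Automat. Control \textbf{61} (2016), 735--747. Statement numbers refer to arXiv:1408.3025.

\bibitem[Ran95]{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem[Vin05]{Vin} R. B. Vinter, \emph{Minimax optimal control}, SIAM J. Control Optim. \textbf{44} (2005), 939--968.

\end{thebibliography}

\end{document}
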